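\documentclass{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title[Sharp Particle Limits in Mean-field Singular Control]{Sharp
Uniform-in-Time Particle Limits in Mean-field Singular Control on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we compare a mean-field problem with regular and singular controls to the problem of a planner who controls $N$ interacting particles. The state lives on a torus, the coefficients are autonomous and Lipschitz, the interaction is through finitely many $C^2$ moments, and the singular control can push in every direction at a positive proportional price. We prove that the two optimal costs over a horizon $T$ differ by at most $C(1+T)N^{-1/2}$, with $C$ independent of $N$ and $T$. The exponent is optimal and does not depend on the dimension. No convexity or smallness is assumed, and the diffusion may be degenerate and controlled. We then consider smooth systems with additive isotropic noise and no regular control, which are to be held at a stationary law under a quadratic penalty on the moments. Their long-run cost has exact order $N^{-1}$ if that law is linearly stable, $N^{-1/2}$ if it is linearly unstable, and $N^{-2r/(4r-1)}$ in the critical case, where $r$ is the size of the largest Jordan block on the imaginary axis.
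\end{abstract}

\maketitle

\section{Introduction}

Fix a filtered probability space carrying a $d$-dimensional Brownian motion $W$. We are interested in the mean-field controlled equation
\begin{equation}
\left\{
\begin{array}{rcl}
\dd X(t)&=&b\big(X(t),\E[\theta(X(t))],u(t)\big)\dd t\\[2pt]
&&+\,\sigma\big(X(t),\E[\theta(X(t))],u(t)\big)\dd W(t)+G\,\dd\eta(t),\\[2pt]
X(0-)&=&x_0,\qquad t\in[0,T],
\end{array}\right. \tag{1.1}\label{mf}
\end{equation}
on the $n$-dimensional torus. Here $\theta$ is a finite vector of observables, the regular control $u$ takes values in a compact space, and the singular control $\eta$ is nondecreasing. The cost is
\begin{multline*}
J(u,\eta)=\E\Big[\int_0^Tf\big(X(t),\E[\theta(X(t))],u(t)\big)\dd t\\
+h\big(X(T),\E[\theta(X(T))]\big)+\varphi\cdot\eta(T)\Big],
\end{multline*}
and its infimum is denoted by $V_T$. This problem is meant to describe the particle system
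\begin{equation}
\left\{
\begin{array}{rcl}
\dd X^i(t)&=&b\big(X^i(t),\bar\theta(t),u^i(t)\big)\dd t\\[2pt]
&&+\,\sigma\big(X^i(t),\bar\theta(t),u^i(t)\big)\dd W^i(t)+G\,\dd\eta^i(t),\\[2pt]
X^i(0-)&=&x_0,\qquad \bar\theta(t)=\frac1N\sum_{i=1}^N\theta(X^i(t)),
\end{array}\right. \tag{1.2}\label{ps}
\end{equation}
in which a planner observes all the particles and pays
\begin{equation*}
\mathcal J^N=\frac1N\sum_{i=1}^N\Big[\int_0^Tf\big(X^i,\bar\theta,u^i\big)\dd t+h\big(X^i(T),\bar\theta(T)\big)+\varphi\cdot\eta^i(T)\Big].
\end{equation*}
Let $V^N_T$ be the infimum of $\E[\mathcal J^N]$. Our object is the size of $V^N_T-V_T$, in particular over long horizons.

Zhang \cite{Z} studied the maximum principle for relaxed-singular controls of mean-field type, and motivated the model by a particle limit. The particles in \cite{Z} share one control. In \eqref{ps} each has its own, because a control of \eqref{mf} may react to the noise of the particle it acts on. Later work on mean-field singular control concerns dynamic programming (Denkert and Horst \cite{DH}), existence and constraints (Bo, Wang and Yu \cite{BWY}), and free boundaries (Amato, Cannerozzi and Ferrari \cite{ACF}). Finite populations were considered by Cao, Guo and Lee \cite{CGL} for games, and by Cannerozzi and Ferrari \cite{CF} for a solvable one-dimensional ergodic model. We know of no rate of convergence for general nonconvex singular problems, even on a fixed horizon.

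For regular controls, convergence of the values is due to Lacker \cite{La}; see also \cite{DPT}. An algebraic rate without convexity was found in \cite{CDJS}. The closest result to ours is that of Daudin, Delarue and Jackson \cite{DDJ}. On a fixed horizon and with nondegenerate uncontrolled noise, they obtain the rate $N^{-1/2}$ for smooth data, and a dimension-dependent rate for data that are only Lipschitz and semiconcave in the Wasserstein distance. Their dependence on the law is more general than ours. The rate improves to $N^{-1}$ in the region of strong regularity of the limiting value function \cite{CJMS}. Bounds uniform in the horizon are known under convexity, for instance in the linear-quadratic case (Bayraktar and Jian \cite{BJ}). Even without control, such bounds rest on some stability of the limit; see Delarue and Tse \cite{DT}.

We show that a singular control which can push in every direction, at a positive price, removes the need for convexity, stability and ellipticity. For Lipschitz coefficients and $\theta\in C^2$, Theorem \ref{T1} gives
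\begin{equation*}
|V^N_T-V_T|\le C\,\frac{1+T}{\sqrt N}\qquad\text{for all }N\ge1,\ T>0.
\end{equation*}
This order is attained with either sign. Theorem \ref{T2} treats the quadratic regulation of a smooth system, with additive isotropic noise and no regular control, at a stationary law. There the exact exponent of the long-run error is read off the linearized equation. It is one of
\begin{equation*}
1,\quad \tfrac23,\quad \tfrac47,\quad \tfrac6{11},\quad\dots,\quad\tfrac{2r}{4r-1},\quad\dots,\quad\tfrac12,
\end{equation*}
and all of these occur.

The difficult half of Theorem \ref{T1} is that the planner cannot do much better than the mean-field value. We do not use the Bellman equation on the space of measures. Instead, to every possible path of $\bar\theta$ we attach a smooth subsolution of a one-particle problem, which certifies the value $V_T$. The relevant certificate depends on the future, so the martingales in It\^o's formula must be bounded simultaneously over the certificates. The subsolutions have only a uniform Lipschitz bound, and a direct covering of them would give a dimension-dependent rate. The key point is that, when the planner beats $V_T$, the particles nearly achieve equality for all nearby certificates. This forces the corresponding martingales to be close.

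Several ingredients are borrowed. Duality with smooth subsolutions goes back to Fleming and Vermes \cite{FV}, and we construct them by Krylov's shaking of the coefficients \cite{K2}. The comparison of martingale parts follows the a priori estimates for reflected backward equations \cite{EK}. We use Dudley's chaining \cite{Du}, localized by a nonnegative offset in the spirit of Rakhlin and Sridharan \cite{RS}. Theorem \ref{T2} uses low-gain feedback \cite{Li} on finitely many modes; for stabilization of the limiting equation through its linearization, see \cite{KMP}. The balance behind the exponent $2/3$ is familiar from small transaction costs \cite{Ro}.

Section 2 fixes the notation and the hypotheses. Section 3 proves the general rate, and Section 4 determines the exact exponents in the ergodic problem.

\section{Notations and Statement of the Problems}

Let $\T^n=\R^n/(2\pi\mathbb Z)^n$. Functions on $\T^n$ are regarded as periodic functions, and state equations are solved in $\R^n$. Let $U$ be a compact metric space, $G\in\R^{n\times m}$ and $\varphi\in\R^m$. Let $\mathsf B\subset\R^k$ be a closed ball about the origin containing the range of $\theta:\T^n\to\R^k$. The coefficients are maps
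\begin{equation*}
(b,\sigma,f):\T^n\times\mathsf B\times U\to\R^n\times\R^{n\times d}\times\R,\qquad h:\T^n\times\mathsf B\to\R .
\end{equation*}
Our hypotheses are the following.

\begin{enumerate}
\item[\textbf{(H1)}] $\theta$ is of class $C^2$. The functions $b,\sigma,f,h$ are continuous, and Lipschitz in $(x,y)$ uniformly in $u$.

\item[\textbf{(H2)}] $\varphi\in(0,\infty)^m$ and $G\,[0,\infty)^m=\R^n$.
\end{enumerate}

An admissible control for \eqref{mf} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$ of that filtration, a progressively measurable $U$-valued process $u$, and an adapted, right-continuous, componentwise nondecreasing process $\eta$ with $\eta(0-)=0$ and $\E|\eta(T)|<\infty$. The initial $\sigma$-field need not be trivial. Admissible controls $(u^i,\eta^i)_{i\le N}$ for \eqref{ps} are defined in the same way, in one filtration for which $(W^1,\dots,W^N)$ is a Brownian motion. By (H1), both equations have unique strong solutions.

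\begin{remark}
Relaxed controls in the sense of \cite{Z} are included. If $\sigma$ does not depend on $u$, replace $U$ by the compact space $P(U)$ and integrate $b$ and $f$ against the measure.
\end{remark}

The letters $C$ and $c$ denote positive constants which depend on the data but not on $N$ or $T$. We put
\begin{equation*}
\tau=1+T,\qquad \eps=N^{-1/2},\qquad I_j=[j,(j+1)\wedge T]\quad(j\in\mathbb Z,\ 0\le j<T).
\end{equation*}
A bar denotes the average over $i=1,\dots,N$. The symbol $\TV$ denotes total variation on $[0,T]$, including a jump at $0$.

By choosing nonnegative preimages under $G$ of the vectors $\pm e_1,\dots,\pm e_n$, we see that \emph{any adapted displacement of the state can be produced by the singular control, at a cost of at most $C$ times its total variation}. In particular, a particle can be moved to any point of $\T^n$ at bounded cost.

Clearly $|V_T|+|V^N_T|\le C\tau$. Returning to $x_0$ at time $T$ and starting an independent control gives $V_{T+T'}\le V_T+V_{T'}+C$, and the same holds for $V^N$. By Fekete's lemma, the ergodic values
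\begin{equation*}
\beta=\lim_{T\to\infty}V_T/T,\qquad \beta_N=\lim_{T\to\infty}V^N_T/T
\end{equation*}
exist.

\section{Finite Horizon Singular Optimal Control Problem}

\subsection{The rate of convergence}

\begin{theorem}\label{T1}
Let (H1)--(H2) hold. There is a constant $C$ such that, for all $N\ge1$ and $T>0$,
\begin{equation}
|V^N_T-V_T|\le C\,\frac{1+T}{\sqrt N},\qquad |\beta_N-\beta|\le\frac C{\sqrt N}. \tag{3.1.1}\label{main}
\end{equation}
Moreover, every admissible control of \eqref{ps} satisfies
\begin{equation}
\E\big[(V_T-\mathcal J^N)^+\big]\le C\,\frac{1+T}{\sqrt N}. \tag{3.1.2}\label{plus}
\end{equation}
\end{theorem}

The proof requires four lemmas. The first one bounds $V^N_T$ from above by an explicit policy.

\begin{lemma}\label{L1}
Let (H1)--(H2) hold. For each admissible control $(u,\eta)$ of \eqref{mf}, there is an admissible control of \eqref{ps} with $\E[\mathcal J^N]\le J(u,\eta)+C\tau\eps$.
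\end{lemma}

\begin{proof}
Take independent copies $(\tilde X^i,u^i,\eta^i,W^i)$ of $(X,u,\eta,W)$. Apply $(u^i,\eta^i)$ to particle $i$ and, at the end of each $I_j$, add the displacement that puts $X^i$ back on $\tilde X^i$. By independence,
\begin{equation*}
\E\big|\bar\theta(t)-\E[\theta(X(t))]\big|^2\le\frac CN\sum_i\E|X^i(t)-\tilde X^i(t)|^2+\frac CN .
\end{equation*}
The Burkholder--Davis--Gundy and Gronwall inequalities give $\E\sup_{I_j}|X^i-\tilde X^i|^2\le C/N$, where $X^i$ is taken before the correction. Hence each $I_j$ adds at most $C\eps$ to the cost, the correction included. The same is true of the terminal cost.
\end{proof}

\subsection{Certificates for the mean-field value}

Write
\begin{gather*}
\mathcal L^{y,u}w=b(x,y,u)\cdot\nabla w+\tfrac12\operatorname{tr}\big(\sigma\sigma^{\top}(x,y,u)\nabla^2w\big),\\
g_{z,\gamma}(x)=\min_{\zeta\in[0,\infty)^m}\big\{\varphi\cdot\zeta+h(x+G\zeta,z)+\gamma\cdot\theta(x+G\zeta)\big\}.
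\end{gather*}
The constant $K$ in the next definition is fixed in Lemma \ref{L2}.

\begin{definition}
A \emph{certificate} is a tuple $\pi=(y,z,\lambda,\gamma,w)$, with $y\in C^1([0,T];\mathsf B)$, $z\in\mathsf B$, $\lambda\in C([0,T];\R^k)$, $\gamma\in\R^k$ and $w\in C^\infty([0,T]\times\T^n)$, such that:
\begin{enumerate}
\item[(a)] $\|\lambda\|_{L^2(I_j)}\le K$ for all $j$, $|\gamma|\le K$, $|\nabla w|\le K$, and $|w(t,x)-w(s,x)|\le K|t-s|^{1/2}$ for $|t-s|\le1$;
\item[(b)] for all $t,x,u$, we have $\varphi+G^\top\nabla w\ge0$ componentwise, and
\begin{equation*}
\partial_tw+\mathcal L^{y(t),u}w+f(x,y(t),u)+\lambda(t)\cdot\theta(x)\ge0;
\end{equation*}
\item[(c)] $\|w(T,\cdot)-g_{z,\gamma}\|_\infty\le\eps$;
\item[(d)] $w(0,x_0)-\int_0^T\lambda\cdot y\,\dd t-\gamma\cdot z\ge V_T-\eps$.
\end{enumerate}
We write $\Lambda(t)=\int_0^t\lambda\,\dd s$.
\end{definition}

\begin{lemma}\label{L2}
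Let (H1)--(H2) hold. There is $K$, independent of $N$ and $T$, such that every pair $(y,z)\in C^1([0,T];\mathsf B)\times\mathsf B$ can be completed to a certificate.
\end{lemma}

\begin{proof}
\emph{Step 1: the multipliers.} For an admissible $(u,\eta)$, let $Y$ and $J^{y,z}$ be the state and the cost obtained when $\E[\theta(X(t))]$ is replaced by $y(t)$ in $b,\sigma,f$, and by $z$ in $h$. We call this the frozen problem. Put
\begin{equation*}
e(t)=\E[\theta(Y(t))]-y(t),\qquad e'=\E[\theta(Y(T))]-z .
\end{equation*}
Run \eqref{mf} with the same control, and put $X$ back on $Y$ at the end of each $I_j$. As in Lemma \ref{L1}, $\E\sup_{I_j}|X-Y|^2\le C\|e\|^2_{L^2(I_j)}$. Hence, for a constant $K_0$ depending only on the data,
\begin{equation*}
V_T\le J^{y,z}(u,\eta)+K_0\Big(\sum_j\|e\|_{L^2(I_j)}+|e'|\Big).
\end{equation*}
The last term is the maximum of $\int_0^T\lambda\cdot e\,\dd t+\gamma\cdot e'$ over the convex, weakly compact set
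\begin{equation*}
\big\{(\lambda,\gamma)\in L^2\times\R^k:\ \max_j\|\lambda\|_{L^2(I_j)}\le K_0,\ |\gamma|\le K_0\big\}.
\end{equation*}
The set of attainable triples $(J^{y,z},e,e')$ is convex, since one may toss a coin at time $0$. The minimax theorem \cite{Si} therefore gives one pair $(\lambda,\gamma)$ that works for all controls. As $e$ is uniformly bounded, we may approximate $\lambda$ within the same set by a continuous function vanishing near the endpoints of each $I_j$. This gives
\begin{equation}
V_T-\frac\eps2\le J^{y,z}(u,\eta)+\int_0^T\lambda\cdot e\,\dd t+\gamma\cdot e'\qquad\text{for all }(u,\eta). \tag{3.2.1}\label{dual}
\end{equation}

\emph{Step 2: a shaken value function.} Extend $y$ and $\lambda$ to $\R$ by their endpoint values, and let $\varsigma>0$. For $t\le T$, let $v(t,x)$ be the value of the following classical control problem. The dynamics are the frozen ones, $\eta$ is absolutely continuous with a bounded rate, the running cost is $f+\lambda\cdot\theta+\varphi\cdot\dot\eta$, and the terminal cost is $g_{z,\gamma}$. There is an additional control $(s,\xi)$, with $0\le s\le\varsigma$ and $|\xi|\le\varsigma$. The functions $b,\sigma,f$ and $\lambda\cdot\theta$ are evaluated at $(t+s,x+\xi)$ in place of $(t,x)$.

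The dynamic programming principle holds for each fixed bound on the rate \cite[Chapter 3]{K1}. It passes to the decreasing limit $v$ as this bound tends to infinity. Moreover,
\begin{equation}
v(t,x)\le v(t,x+G\zeta)+\varphi\cdot\zeta\qquad\text{for }\zeta\in[0,\infty)^m. \tag{3.2.2}\label{grad}
\end{equation}
For $t<T$, this follows by adding the rate $\zeta/\kappa$ on $[t,t+\kappa]$ to a control and letting $\kappa\to0$. For $t=T$, it follows from the definition of $g_{z,\gamma}$. By (H2), $v$ is Lipschitz in $x$, with a constant depending only on $G$ and $\varphi$.

Take $\varsigma$ so small that $|\lambda(t+s)|\le|\lambda(t)|+1$ for all $t$ and $0\le s\le\varsigma$. If $0\le t'-t\le1$, the integral of $|f+\lambda\cdot\theta|$ over $[t,t']$ is then at most $C\sqrt{t'-t}$. So is the expected size of the displacement due to $b$ and $\sigma$. We apply dynamic programming, using $\eta=0$ for the upper bound and \eqref{grad} for the lower bound, and obtain
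\begin{equation*}
|v(t,x)-v(t',x)|\le C\sqrt{t'-t}.
\end{equation*}

For fixed $T,y,\lambda$, the effect of $(s,\xi)$ on the cost tends to $0$ with $\varsigma$, uniformly over the controls. A control with bounded rate, followed by a jump at $T$ attaining the minimum in $g_{z,\gamma}$, is admissible in \eqref{dual}. Therefore
\begin{equation}
\liminf_{\varsigma\to0}v(0,x_0)\ge V_T-\frac\eps2+\int_0^T\lambda\cdot y\,\dd t+\gamma\cdot z. \tag{3.2.3}\label{lim}
\end{equation}

\emph{Step 3: smoothing.} Let $w(t,x)$ be the average of $v(t-s,x-\xi)$ against a smooth probability density compactly supported in $\{0<s<\varsigma,\ |\xi|<\varsigma\}$. Then (a) holds with a suitable $K\ge K_0$, and \eqref{grad} gives the first inequality in (b).

Let $Y$ be the frozen state started from $(t,x)$, with a constant control $u$ and $\eta=0$. Then $Y(\cdot+s)-\xi$ is a shaken trajectory started from $(t-s,x-\xi)$. Averaging the dynamic programming inequality over $(s,\xi)$ yields
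\begin{equation*}
w(t,x)\le\E\Big[\int_t^{t'}\big(f(Y,y,u)+\lambda\cdot\theta(Y)\big)\dd t''+w(t',Y(t'))\Big].
\end{equation*}
Letting $t'\downarrow t$ gives the second inequality in (b). Finally, (c) and (d) hold for small $\varsigma$, by the uniform continuity estimates for $v$ and by \eqref{lim}.
\end{proof}

For $0<\delta\le1$, put $\rho=\delta^{1/(n+2)}$, so that $\delta\le\rho\le1$. Call two certificates \emph{$\delta$-close} if
\begin{equation}
\begin{gathered}
\int_0^T|y-y'|^2\dd t\le\delta^2\tau,\qquad |z-z'|+|\gamma-\gamma'|+\|\Lambda-\Lambda'\|_\infty\le\delta,\\
\|w-w'\|_\infty\le\rho.
\end{gathered} \tag{3.2.4}\label{close}
\end{equation}
Thus $w$ is approximated much more coarsely than the other components.

\begin{lemma}\label{L3}
Fix $K_1$, and let $\Pi$ be the set of certificates with $\int_0^T|\dot y|\,\dd t\le K_1\tau$. For $0<\delta\le1$, there is a subset of $\Pi$ with at most $\exp(C\tau/\delta)$ elements such that each member of $\Pi$ is $\delta$-close to one of them. Here $C$ may depend on $K_1$.
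\end{lemma}

\begin{proof}
We use the following theorem of Birman and Solomjak \cite{BS}. For $0<\delta\le1$, the unit ball of $W^{1,1}(0,1)$ can be covered by $\exp(C/\delta)$ balls of radius $\delta$ in $L^2(0,1)$. The same holds for the unit ball of $W^{1,2}(0,1)$ in the uniform norm.

The functions $t\mapsto y(Tt)$ and $t\mapsto\Lambda(Tt)$ have norms at most $C\tau$ in $W^{1,1}$ and $W^{1,2}$, respectively. The pair $(z,\gamma)$ ranges over a bounded finite-dimensional set. So $\Pi$ splits into at most $\exp(C\tau/\delta)$ classes within which the first line of \eqref{close} holds.

For $w$, let $\rho'=c\rho$ and take a grid with mesh at most $\rho'$ in space and at most $\rho'^2$ in time. It can be chosen with at most $C\tau\rho^{-n-2}=C\tau/\delta$ nodes. By (a), the integer $\lfloor w/\rho'\rfloor$ changes by at most $C$ between neighbouring nodes. By (c), it takes at most $C/\rho$ values at a given node with $t=T$. Hence there are at most $\exp(C\tau/\delta)$ patterns of integers. If $c$ is small, two functions with the same pattern differ by at most $\rho$.

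Intersect the two partitions and choose one member of each nonempty class.
\end{proof}

\subsection{The lower bound for the particle system}

Consider families $M=(M^1,\dots,M^N)$ in which $M^i$ is a real stochastic integral with respect to $W^i$ alone. Put
\begin{equation*}
Q(M)=\frac1N\sum_i\langle M^i\rangle(T).
\end{equation*}

\begin{lemma}\label{L4}
For each integer $q\ge0$, let $\delta_q=2^{-q}$, and let a list of at most $\exp(C_0\tau/\delta_q)$ pairs $(M,a)$ be given, where $a>0$ is deterministic. There is a random variable $\Xi\ge0$ with $\E[\Xi]\le1$ such that, almost surely, for every $q$ and every pair of the $q$-th list,
\begin{equation}
|\bar M(T)|\le a\,Q(M)+\frac{\eps^2}{a\delta_q}\big((C_0+1)\tau+\Xi\big). \tag{3.3.1}\label{exp}
\end{equation}
\end{lemma}

\begin{proof}
The $M^i$ are orthogonal continuous local martingales. Hence the variables $\exp(\pm aN\bar M(T)-a^2NQ(M))$ have mean at most one. Multiply those of the $q$-th list by $\exp(-(C_0+1)\tau/\delta_q)$, and let $e^\Xi-1$ be the sum of all the products. Then $\E[e^\Xi]\le1+2\sum_qe^{-2^q}\le e$, so $\E[\Xi]\le1$. Each product is at most $e^\Xi$, which gives \eqref{exp}.
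\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Lemma \ref{L1}, it suffices to prove \eqref{plus}. Fix a control of \eqref{ps}, and let $\Omega_0=\{\mathcal J^N<V_T\}$.

\emph{Step 1: selection of certificates.} By It\^o's formula,
\begin{equation*}
\theta(X^i)=\theta(x_0)+B^i+S^i,
\end{equation*}
where $S^i$ is an integral with respect to $W^i$ with bounded integrand, and $\TV(B^i)\le C(T+|\eta^i(T)|)$. On $\Omega_0$ we have $\varphi\cdot\bar\eta(T)\le C\tau$, and therefore
\begin{equation}
\frac1N\sum_i\TV(B^i)\le C\tau . \tag{3.3.2}\label{bv}
\end{equation}
The random variable
\begin{equation*}
\Theta_0=\tau+N\int_0^T|\bar S(t)-\bar S(\lfloor t\rfloor)|^2\dd t
\end{equation*}
has mean at most $C\tau$.

Fix $\omega\in\Omega_0$. The path $\bar\theta(\lfloor t\rfloor)+\bar B(t)-\bar B(\lfloor t\rfloor)$ has variation at most $C\tau$, by \eqref{bv} and the boundedness of $\theta$. It differs from $\bar\theta(t)$ by $\bar S(t)-\bar S(\lfloor t\rfloor)$. Projecting it on $\mathsf B$ and mollifying, we get $y\in C^1([0,T];\mathsf B)$ with
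\begin{equation*}
\int_0^T|\dot y|\,\dd t\le K_1\tau,\qquad\int_0^T|y-\bar\theta|^2\dd t\le2\eps^2\Theta_0 ,
\end{equation*}
where $K_1$ depends only on the data. By Lemma \ref{L2}, the pair $(y,\bar\theta(T))$ can be completed to a certificate $\pi^\omega\in\Pi$.

Let $q_*$ be the largest integer with $\delta_{q_*}\ge\eps$. For $0\le q\le q_*$, let $\Pi_q$ be the deterministic finite set given by Lemma \ref{L3} for $\delta_q$, and let $\rho_q=\delta_q^{1/(n+2)}$. Choose $\pi_q\in\Pi_q$ that is $\delta_q$-close to $\pi^\omega$. We call these the \emph{selected} certificates. They satisfy
\begin{equation}
\int_0^T|y_q-\bar\theta|^2\dd t\le C\delta_q^2\Theta_0,\qquad |z_q-\bar\theta(T)|\le\delta_q. \tag{3.3.3}\label{sel}
\end{equation}

All the processes below are defined for the deterministic elements of the sets $\Pi_q$, and only afterwards evaluated at the selected ones. So the selection need not be adapted or measurable. We apply Lemma \ref{L4} once, to all the pairs $(M,a)$ that occur in Steps 2, 4 and 5. At level $q$ there are at most $\exp(C\tau/\delta_q)$ of them, whatever constants are chosen in those steps. Put $\Theta=\Theta_0+\Xi$, so that $\E[\Theta]\le C\tau$. We omit the index $q$ from $\delta$ and $\rho$, and note that $\eps^2/\delta\le\delta$.

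\emph{Step 2: matching the diffusion coefficient.} For $\pi\in\Pi_q$, put $Y^i=X^i+R^i$, where $R^i$ starts at $0$, solves
\begin{equation*}
\dd R^i=-K_2(1+|\lambda|)R^i\dd t+\big[\sigma(X^i+R^i,y,u^i)-\sigma(X^i,\bar\theta,u^i)\big]\dd W^i,
\end{equation*}
and is reset to $0$ whenever $|R^i|$ reaches $\rho$. Here $K_2\ge1$ will be chosen below. The coefficients are bounded, so the number $\mathsf n^i$ of resets is finite almost surely.

The function $\psi(x)=(\delta^2+|x|^2)^{1/2}$ satisfies
\begin{equation*}
|\nabla\psi|\le1,\qquad0\le\nabla^2\psi\le I/\psi,\qquad x\cdot\nabla\psi\ge|x|-\delta .
\end{equation*}
Each reset lowers $\psi(R^i)$ by at least $\rho/3$. It\^o's formula gives
\begin{multline*}
|R^i(T)|+\frac\rho3\,\mathsf n^i+K_2\int_0^T(1+|\lambda|)|R^i|\dd t\\
\le CK_2\delta\tau+C\int_0^T\big(|R^i|+\delta^{-1}|y-\bar\theta|^2\big)\dd t+\Sigma^i(T).
\end{multline*}
Here $\Sigma^i$ is an integral with respect to $W^i$, $\dd\langle\Sigma^i\rangle\le C(|R^i|+|y-\bar\theta|^2)\dd t$, and $C$ does not depend on $K_2$. Average over $i$ and use \eqref{exp} for $(\Sigma,1)$. If $K_2$ is large enough, the integrals of $|R^i|$ on the right are absorbed on the left. By \eqref{sel}, the selected certificate satisfies
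\begin{equation}
\frac1N\sum_i\Big(|R^i(T)|+\rho\,\mathsf n^i+\int_0^T(1+|\lambda|)|R^i|\dd t\Big)\le C\delta\Theta. \tag{3.3.4}\label{gap}
\end{equation}

\emph{Step 3: verification.} The diffusion coefficient of $Y^i$ is exactly $\sigma(Y^i,y,u^i)$. By It\^o's formula, (a) and (b),
\begin{multline}
w(t,Y^i(t))+\int_0^t\big[f(X^i,\bar\theta,u^i)+\lambda\cdot\theta(X^i)\big]\dd s+\varphi\cdot\eta^i(t)\\
=w(0,x_0)+M^i(t)+A^i(t)+F^i(t). \tag{3.3.5}\label{ito}
\end{multline}
The three processes on the right vanish at $0-$. The martingale is
\begin{equation*}
M^i(t)=\int_0^t\nabla w(s,Y^i)^\top\sigma(Y^i,y,u^i)\,\dd W^i .
\end{equation*}
The nondecreasing process $A^i$ collects the nonnegative terms in (b); for a jump of $\eta^i$, one integrates $\varphi+G^\top\nabla w$ along the jump. The process $F^i$ collects the resets and the errors in the drift and in the running cost, so that
\begin{equation*}
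\TV(F^i)\le C\Big(\rho\,\mathsf n^i+\int_0^T\big[|y-\bar\theta|+(1+|\lambda|)|R^i|\big]\dd t\Big).
\end{equation*}

For the selected certificate, \eqref{sel}, \eqref{gap} and the Cauchy--Schwarz inequality give
\begin{equation}
\frac1N\sum_i\TV(F^i)+\int_0^T|\lambda|\,|y-\bar\theta|\,\dd t\le C\delta\Theta . \tag{3.3.6}\label{F}
\end{equation}
By (c),
\begin{equation*}
w(T,Y^i(T))\le h(X^i(T),z)+\gamma\cdot\theta(X^i(T))+\eps+K|R^i(T)| .
\end{equation*}
Average \eqref{ito} at $t=T$ and use (d). Writing $M_q$ and $A_q$ for the processes attached to $\pi_q$, we obtain
\begin{equation}
V_T-\mathcal J^N+\bar A_q(T)\le\mathfrak m+C\delta_q\Theta,\qquad\text{where }\ \mathfrak m=\max_{q\le q_*}|\bar M_q(T)| . \tag{3.3.7}\label{key}
\end{equation}
On $\Omega_0$, this bounds both $V_T-\mathcal J^N$ and $\bar A_q(T)$.

\emph{Step 4: neighbouring martingales are close.} Let $1\le q\le q_*$. Consider all pairs $\pi\in\Pi_q$, $\pi'\in\Pi_{q-1}$ that are, respectively, $\delta_q$-close and $\delta_{q-1}$-close to a common certificate. The selected pair is one of them. Put
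\begin{equation*}
Z^i(t)=w(t,Y^i(t))-w'(t,Y'^{\,i}(t))+(\Lambda-\Lambda')(t)\cdot\theta(X^i(t)).
\end{equation*}
By \eqref{close}, (a) and the resets, $|Z^i|\le C\rho$ at all times. At the final time, (c) gives the better bound
\begin{equation*}
|Z^i(T)|\le C\big(\delta+|R^i(T)|+|R'^{\,i}(T)|\big).
\end{equation*}
Subtract the two identities \eqref{ito}. The terms $(\lambda-\lambda')\cdot\theta(X^i)\dd t$ cancel against the derivative of $\Lambda-\Lambda'$, and we find
\begin{gather*}
\dd Z^i=\dd D^i+\dd(A^i-A'^{\,i})+\dd(F^i-F'^{\,i})+(\Lambda-\Lambda')\cdot\dd B^i,\\
D^i=M^i-M'^{\,i}+\int_0^\cdot(\Lambda-\Lambda')\cdot\dd S^i .
\end{gather*}
It\^o's formula for $(Z^i)^2$ gives
\begin{equation*}
\langle D^i\rangle(T)\le Z^i(T)^2-2\int_{[0,T]}Z^i(t-)\,\dd Z^i(t),
\end{equation*}
since the initial term and the squared jumps have the favourable sign. Let $\tilde D^i=\int_0^\cdot Z^i(t-)\dd D^i$. By \eqref{bv}, \eqref{gap}, \eqref{F} and \eqref{key}, the selected pair satisfies
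\begin{equation*}
Q(D)\le\frac2N\Big|\sum_i\tilde D^i(T)\Big|+C\rho\,(\mathfrak m+\delta\Theta).
\end{equation*}
We have $Q(\tilde D)\le C\rho^2Q(D)$. Apply \eqref{exp} to $(\tilde D,c_1/\rho)$. If $c_1$ is small, the first term on the right is at most $\frac12Q(D)+C\rho\delta\Theta$. Since $Q(M-M')\le2Q(D)+C\delta^2T$, it follows that
\begin{equation}
Q(M_q-M_{q-1})\le C\rho_q\,(\mathfrak m+\delta_q\Theta). \tag{3.3.8}\label{var}
\end{equation}

\emph{Step 5: summation.} Apply \eqref{exp} to $M-M'$ with $a=c_2\eps/(\delta\sqrt\rho)$, where $0<c_2\le1$. By \eqref{var} and $\eps\le\delta$,
\begin{equation*}
|\bar M_q(T)-\bar M_{q-1}(T)|\le C\sqrt{\rho_q}\,\big(c_2\mathfrak m+c_2^{-1}\eps\Theta\big),
\end{equation*}
with $C$ independent of $c_2$. At level $0$ we have $Q(M)\le CT$, and \eqref{exp} with $a=\eps$ gives $|\bar M_0(T)|\le C\eps\Theta$. The series $\sum_q\sqrt{\rho_q}$ converges. Hence a small choice of $c_2$ yields
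\begin{equation*}
\mathfrak m\le\tfrac12\mathfrak m+C\eps\Theta .
\end{equation*}
Finally, use \eqref{key} with $q=q_*$, for which $\delta_q<2\eps$. We obtain $V_T-\mathcal J^N\le C\eps\Theta$ almost surely on $\Omega_0$. Taking expectations proves \eqref{plus}, and \eqref{main} follows.
\end{proof}

\section{Ergodic Singular Optimal Control Problem}

\subsection{The regulation model}

We begin with an example in which the planner does gain the amount allowed by Theorem \ref{T1}.

\begin{example}\label{E1}
Let $n=k=1$, $U=\{-1,1\}$, $b=0$, $\sigma=\sqrt2$, $\theta=\cos$, $f=uy$, $h=0$, $G=(1,-1)$ and $\varphi=(1,1)$. For any control of \eqref{mf}, the function $y(t)=\E[\cos X(t)]$ solves $\dd y=-y\,\dd t+\dd F$, with $\TV(F)\le\E[\varphi\cdot\eta(T)]$. Hence
\begin{equation*}
\int_0^T|y|\,\dd t\le1+\E[\varphi\cdot\eta(T)] .
\end{equation*}
It follows that $|V_T|\le1$ and $\beta=0$. The planner may move the particles to independent uniform positions at time $0$, never push again, and choose $u^i$ so that $u^i\bar\theta=-|\bar\theta|$. This gives $\beta_N\le-\E|\bar\theta(0)|\le-cN^{-1/2}$.
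\end{example}

In the opposite direction, the planner may have to pay to keep the system near a law at which the mean-field model rests for free. To compute this price, we add the following hypothesis.

\begin{enumerate}
\item[\textbf{(H3)}] $U$ is a single point and $\sigma=\sqrt2\,I_n$. The functions $b$ and $\theta$ are $C^\infty$, and $\theta$ is not constant. The invariant probability $\mu$ of $\mathcal L=\Delta+b(\cdot,0)\cdot\nabla$ satisfies $\int\theta\,\dd\mu=0$. Finally, $c|y|^2\le f(x,y)\le C|y|^2$.
\end{enumerate}

The measure $\mu$ has a smooth positive density, and it is stationary for \eqref{mf} with $\eta=0$. A jump to the law $\mu$ at time $0$ shows that $\beta=0$. The linearization at $\mu$ acts on smooth complex functions with $\int\psi\,\dd\mu=0$ by
\begin{equation*}
\mathcal A\psi=\mathcal L\psi+\theta\cdot\int_{\T^n}b_y(x,0)^\top\nabla\psi(x)\,\mu(\dd x).
\end{equation*}
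Define an exponent $\alpha$ as follows.
\begin{enumerate}
\item[(i)] If all eigenvalues of $\mathcal A$ have negative real part, $\alpha=1$.
\item[(ii)] If none has positive real part, and the largest Jordan block belonging to an eigenvalue on the imaginary axis has size $r\ge1$, then $\alpha=2r/(4r-1)$.
\item[(iii)] If some eigenvalue has positive real part, $\alpha=1/2$.
\end{enumerate}

\begin{theorem}\label{T2}
Let (H1)--(H3) hold. Then, for all sufficiently large $N$,
\begin{equation*}
cN^{-\alpha}\le\beta_N-\beta\le CN^{-\alpha}.
\end{equation*}
\end{theorem}

We first describe the fluctuations. Fix an integer $s>n/2+3$. Let $H$ be the space of distributions in $H^{-s}(\T^n)$ that vanish on constants. Write $\|\cdot\|$ for its norm, and let $\|\nu\|_1^2=\|\nu\|^2+\|\nabla\nu\|^2$. The transpose of $\mathcal A$ is
\begin{equation*}
\mathcal B\nu=\mathcal L^*\nu-\operatorname{div}\big(b_y(\cdot,0)\langle\nu,\theta\rangle\mu\big),\qquad\nu\in H\cap H^{2-s}.
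\end{equation*}
The operator $\mathcal B-\Delta$ is bounded from $H^{1-s}$ to $H^{-s}$. So $\mathcal B$ has compact resolvent and generates an analytic semigroup on $H$ \cite[Chapter 3]{Pa}. It has finitely many eigenvalues in each right half-plane, and its generalized eigenvectors are smooth. Let $\mathsf P$ be the spectral projection for the open left half-plane. By analyticity, $e^{t\mathcal B}$ decays exponentially on $\mathsf PH$.

\begin{lemma}\label{L5}
Let (H3) hold. There are quadratic forms $\mathcal V$ on $\mathsf PH$ and $\mathcal V_0$ on $H$, both comparable to $\|\cdot\|^2$, such that
\begin{equation*}
\mathcal V'(\nu)\mathcal B\nu\le-\|\nu\|_1^2,\qquad \mathcal V_0'(\nu)\mathcal L^*\nu\le-\|\nu\|_1^2,
\end{equation*}
for all $\nu\in H^{2-s}$ in the respective spaces.
\end{lemma}

\begin{proof}
We have $2(\nu,\mathcal B\nu)_H\le-\|\nu\|_1^2+C_1\|\nu\|^2$ for some $C_1$. Take
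\begin{equation*}
\mathcal V(\nu)=\|\nu\|^2+C_1\int_0^\infty\|e^{t\mathcal B}\nu\|^2\dd t .
\end{equation*}
The diffusion with generator $\mathcal L$ is exponentially ergodic, so all eigenvalues of $\mathcal L^*$ on $H$ have negative real part. The same construction therefore gives $\mathcal V_0$.
\end{proof}

From now on, $\mu^N$ is the empirical measure of the particles and $\nu=\mu^N-\mu$. Then $\bar\theta=\langle\nu,\theta\rangle$, and $\nu$ is bounded in $H^{2-s}$. In the absence of control, the drift of $\nu$ is
\begin{equation}
\mathcal L^*\nu-\operatorname{div}\big((b(\cdot,\bar\theta)-b(\cdot,0))\mu^N\big)=\mathcal B\nu+\mathcal R,\qquad\|\mathcal R\|\le C\|\nu\|_1^2. \tag{4.1.1}\label{drift}
\end{equation}
The bound on $\mathcal R$ follows by writing $\mu^N=\mu+\nu$ and expanding $b$ in $y$.

The map $x\mapsto\delta_x$ is $C^2$ into $H^{-s}$. So, for a bounded quadratic form $\Phi$ on $H$, the quantity $\Phi(\nu)$ is a $C^2$ function of the configuration. Its uncontrolled drift is
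\begin{equation}
\Phi'(\nu)(\mathcal B\nu+\mathcal R)+O(\|\Phi\|/N), \tag{4.1.2}\label{quad}
\end{equation}
and its gradient in each particle is $O(\|\Phi\|/N)$.

\subsection{Lower bounds for the ergodic cost}

\begin{lemma}\label{L6}
Let (H1)--(H3) hold. Then $\beta_N\ge cN^{-\alpha}$ for large $N$.
\end{lemma}

\begin{proof}
Put $\vartheta=\beta_N+1/N$. By Theorem \ref{T1}, $\vartheta\to0$ as $N\to\infty$. For each $T$, take a control with $\E[\mathcal J^N]\le V^N_T+1$. In what follows, $N$ is fixed and $T\to\infty$. By (H2) and (H3),
\begin{equation}
\E\int_0^T|\bar\theta|^2\dd t+\frac1N\sum_i\E|\eta^i(T)|\le C\beta_NT+o(T). \tag{4.2.1}\label{cost}
\end{equation}
The divergence term in \eqref{drift} has norm at most $C|\bar\theta|$. It\^o's formula for $\mathcal V_0(\nu)$, together with \eqref{quad} and Lemma \ref{L5}, then gives
\begin{equation}
\E\int_0^T\|\nu\|_1^2\,\dd t\le C\vartheta T+o(T). \tag{4.2.2}\label{nu}
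\end{equation}
Consequently, for each fixed smooth $\psi$ with $\int\psi\,\dd\mu=0$,
\begin{equation}
\dd\langle\nu,\psi\rangle=\langle\nu,\mathcal A\psi\rangle\dd t+\dd M^\psi+\dd F^\psi,\qquad\E[\TV(F^\psi)]\le C\vartheta T+o(T), \tag{4.2.3}\label{lin}
\end{equation}
where $\dd M^\psi=\frac{\sqrt2}N\sum_i\nabla\psi(X^i)\cdot\dd W^i$.

We next bound the noise from below. Fix a nonzero real $\chi\in C_c^\infty(0,1)$. For $L>0$, $\omega\in\R$ and $0\le j<\lfloor T/L\rfloor$, put
\begin{equation*}
\chi_j(t)=\chi(t/L-j),\qquad\Gamma_j=\int_0^T\chi_j(t)e^{-\mathrm i\omega t}\dd M^\psi(t).
\end{equation*}
Let $\mathbb A$ denote expectation followed by the average over $j$. Suppose that $\psi$ is not constant. Then $\langle\mu^N,|\nabla\psi|^2\rangle\ge c-C\|\nu\|$, and \eqref{nu} gives
\begin{equation*}
\liminf_{T\to\infty}\mathbb A|\Gamma_j|^2\ge(c-C\sqrt\vartheta)L/N .
\end{equation*}
Also $\mathbb A|\Gamma_j|^4\le CL^2/N^2$. By H\"older's inequality, for large $N$ and every $L>0$,
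\begin{equation}
\liminf_{T\to\infty}\mathbb A|\Gamma_j|\ge c\sqrt{L/N}. \tag{4.2.4}\label{noise}
\end{equation}

\emph{Case (i).} Let $\psi$ be a nonconstant component of $\theta$, and let $\omega=0$. Integrate \eqref{lin} against $\chi_j$, and integrate the left side by parts. By \eqref{cost}, \eqref{nu} and \eqref{noise},
\begin{equation*}
c\sqrt{L/N}\le C\sqrt{\beta_N}+CL\sqrt{\beta_N+1/N}.
\end{equation*}
A sufficiently small fixed $L$ gives $\beta_N\ge c/N$.

\emph{Case (ii).} Take a Jordan chain $\mathcal A\psi_p=\mathrm i\omega\psi_p+\psi_{p-1}$, $1\le p\le r$, with $\psi_0=0$ and $\psi_1\ne0$. Put
\begin{equation*}
Y_p=e^{-\mathrm i\omega t}\langle\nu,\psi_p\rangle,\qquad\dd Z_p=e^{-\mathrm i\omega t}(\dd M^{\psi_p}+\dd F^{\psi_p}).
\end{equation*}
Then $\dd Y_p=Y_{p-1}\dd t+\dd Z_p$, and repeated integration by parts gives
\begin{equation*}
\sum_{p=1}^r(-1)^{p-1}\int\chi_j^{(p-1)}\dd Z_p=(-1)^r\int\chi_j^{(r)}Y_r\,\dd t .
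\end{equation*}
The martingale term with $p=1$ is $\Gamma_j$ for $\psi=\psi_1$. If $L\ge1$, those with $p\ge2$ have $L^2$ norm at most $C(LN)^{-1/2}$. Using \eqref{nu}--\eqref{noise}, we get
\begin{equation*}
c\sqrt{L/N}\le C\big(L^{1-r}\sqrt\vartheta+L\vartheta+(LN)^{-1/2}\big).
\end{equation*}
Choose $L=N^{1/(4r-1)}$, so that $\sqrt{L/N}=L^{1-2r}$. For large $N$, the last term is absorbed on the left. It follows that $\vartheta\ge cL^{-2r}=cN^{-\alpha}$. Since $\alpha<1$, the same bound holds for $\beta_N$.

\emph{Case (iii).} Let $\mathcal A\psi=z\psi$, with $\psi\ne0$ and $a=\operatorname{Re}z>0$. Put $Y=\langle\nu,\psi\rangle$. Since $Y$ is bounded, \eqref{lin} implies
\begin{equation*}
|Y(t)|\le Ce^{-a(T-t)}+\E\Big[\int_{(t,T]}e^{-a(t'-t)}|\dd F^\psi(t')|\ \Big|\ \mathcal F_t\Big].
\end{equation*}
Hence $\E\int_0^T|Y|\dd t\le C\vartheta T+o(T)$. With $L=1$ and $\omega=0$, we have
\begin{equation*}
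\Gamma_j=-\int(\chi_j'+z\chi_j)Y\,\dd t-\int\chi_j\,\dd F^\psi .
\end{equation*}
So \eqref{noise} gives $\vartheta\ge cN^{-1/2}$, and the same bound for $\beta_N$ follows.
\end{proof}

\subsection{Nearly optimal feedback controls}

\begin{lemma}\label{L7}
Let (H1)--(H3) hold. In cases (i) and (ii), $\beta_N\le CN^{-\alpha}$ for large $N$.
\end{lemma}

\begin{proof}
Consider case (ii), and let $L=N^{1/(4r-1)}$. Then $N^{-\alpha}=L^{-2r}=L^{2r-1}/N$.

\emph{Step 1: the critical modes.} Let $\Psi$ be a real basis of the sum of the generalized eigenspaces of $\mathcal A$ on the imaginary axis, written as a column vector. Put $Y=\langle\nu,\Psi\rangle$. Then $\nu-\mathsf P\nu$ is smooth and depends linearly on $Y$.

We choose $\Psi$ in real Jordan form. Thus $Y$ splits into blocks $(Y_1,\dots,Y_{r'})$ with $r'\le r$, whose entries lie in $\R$ or in $\mathbb C\simeq\R^2$. In such a block, the linear drift of $Y_p$ is $\mathrm i\omega Y_p+Y_{p-1}$, with $Y_0=0$. Let $\mathsf FY$ be the vector whose first entry in each block is
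\begin{equation*}
-\sum_{p=1}^{r'}\binom{r'}pL^{-p}Y_p,
\end{equation*}
and whose other entries vanish. Put $\xi_p=L^{1-p}Y_p$.

When $\mathsf FY$ is added to the linear drift, each block of $\xi$ has drift $\mathrm i\omega\xi+L^{-1}\mathsf A\xi$. Here $\mathsf A$ is a real matrix, independent of $L$, with characteristic polynomial $(z+1)^{r'}$. Let $\mathsf S$ be the positive definite solution of $\mathsf A^\top\mathsf S+\mathsf S\mathsf A=-I$. Define
\begin{equation*}
\Phi(\nu)=L^{2r-1}\sum_{\text{blocks}}\xi^*\mathsf S\xi+\mathcal V(\mathsf P\nu),\qquad
\mathcal D=L^{2r-2}|\xi|^2+\|\mathsf P\nu\|_1^2 .
\end{equation*}
We have $|\xi|\le|Y|\le L^{r-1}|\xi|$ and $|\mathsf FY|\le C|\xi|/L$. Therefore
\begin{equation}
c\|\nu\|^2\le\Phi\le CL^{2r-1}\|\nu\|^2,\qquad\|\nu\|_1^2\le C\mathcal D,\qquad|\mathsf FY|\le C(\mathcal D+N^{-\alpha}). \tag{4.3.1}\label{comp}
\end{equation}

\emph{Step 2: the feedback.} The matrix $\langle\mu,\nabla\Psi\nabla\Psi^\top\rangle$ is positive definite, because no nontrivial combination of the entries of $\Psi$ is constant. If $c_0$ is small, $\langle\mu^N,\nabla\Psi\nabla\Psi^\top\rangle$ therefore has a uniformly bounded inverse on $\{\Phi\le c_0\}$. On this set, use the singular control to give particle $i$ the additional velocity $\nabla\Psi(X^i)^\top a$, where
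\begin{equation*}
a=\langle\mu^N,\nabla\Psi\nabla\Psi^\top\rangle^{-1}\big(\mathsf FY-\langle\mathcal R,\Psi\rangle\big).
\end{equation*}
This is a smooth function of the configuration. It makes the drift of $Y$ exactly the linear drift plus $\mathsf FY$, and it adds a term of norm at most $C|a|$ to the drift of $\nu$.

By \eqref{drift} and \eqref{comp}, $|a|+\|\mathcal R\|\le C(\mathcal D+N^{-\alpha})$. The cost per unit time, the push included, obeys the same bound. By \eqref{quad} and Lemma \ref{L5}, the drift of $\Phi(\nu)$ is at most
\begin{equation}
-\mathcal D+C\sqrt\Phi\,(\mathcal D+N^{-\alpha})+CL^{2r-1}/N\le-\tfrac12\mathcal D+CN^{-\alpha}, \tag{4.3.2}\label{lyap}
\end{equation}
provided that $c_0$ is small enough. This choice of $c_0$ does not depend on $N$.

\emph{Step 3: restarts.} An independent sample from $\mu$ has $\E\|\nu\|^2\le C/N$. So there is a deterministic configuration with $\Phi\le CN^{-\alpha}$, and this is at most $c_0/2$ for large $N$. Move the particles to this configuration at time $0$, and again whenever $\Phi$ reaches $c_0$. In between, use the feedback of Step 2.

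Each restart costs at most $C$ and lowers $\Phi$ by at least $c_0/2$. Let $\mathsf n$ be the number of restarts in $(0,T]$. It is finite almost surely, since the coefficients are bounded between restarts. It\^o's formula and \eqref{lyap} give
\begin{equation*}
\E\Big[\int_0^T\mathcal D\,\dd t+c_0\mathsf n\Big]\le C\tau N^{-\alpha}.
\end{equation*}
Thus the control is admissible, and $V^N_T\le C+C\tau N^{-\alpha}$.

In case (i) we have $\mathsf P=I$. The same argument applies with $\Phi=\mathcal V$, $\mathcal D=\|\nu\|_1^2$, $a=0$, and $1$ in place of $L^{2r-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Recall that $\beta=0$. The lower bound is Lemma \ref{L6}. The upper bound is Lemma \ref{L7} in cases (i) and (ii), and Theorem \ref{T1} in case (iii).
\end{proof}

\begin{corollary}\label{C1}
Let $n=1$, $\sigma=\sqrt2$ and $f=|y|^2$, let $U$ be a single point, and let (H1)--(H2) hold.
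\begin{enumerate}
\item For the noisy Kuramoto model, $\theta=(\cos x,\sin x)$ and $b=\kappa(y_2\cos x-y_1\sin x)$, the ergodic value $\beta_N$ has exact order $N^{-1}$ if $\kappa<2$, $N^{-2/3}$ if $\kappa=2$, and $N^{-1/2}$ if $\kappa>2$.
\item For every $r\ge1$, there are smooth $b$ and $\theta$ for which $\beta=0$ and $\beta_N$ has exact order $N^{-2r/(4r-1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both parts $b(\cdot,0)=0$, so $\mu$ is uniform. In (1), $\cos x$ and $\sin x$ are eigenfunctions of $\mathcal A$ with eigenvalue $\kappa/2-1$. On the higher Fourier modes, $\mathcal A$ is the Laplacian.

For (2), take $\theta_p=\sqrt2\cos px$ for $1\le p\le r$, and
\begin{equation*}
b(x,y)=\sum_{p=1}^rp^{-2}(\mathsf Ky)_p\,\theta_p'(x).
\end{equation*}
Then $\mathcal A\theta=(\mathsf K-\operatorname{diag}(p^2))\theta$, and $\mathcal A$ is the Laplacian on the remaining sines and cosines. Choose the matrix $\mathsf K$ so that $\mathsf K-\operatorname{diag}(p^2)$ is a nilpotent Jordan block.
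\end{proof}

\begin{remark}
Example \ref{E1} and Corollary \ref{C1}(1) with $\kappa>2$ show that the order $N^{-1/2}$ in \eqref{main} is attained with each sign, even for smooth data and nondegenerate noise.
\end{remark}

\begin{remark}
Theorem \ref{T1} fails for $G=0$. Take $n=1$, $\sigma=\sqrt2$, $x_0=0$, $\theta=\sin$, $b=\kappa y\cos x$ with $\kappa>2$, and $f=y^2$. The solution of \eqref{mf} is $\sqrt2\,W$, so $\beta=0$. The particle system is ergodic, with invariant density proportional to $\exp(N\kappa\bar\theta^2/2)$. Under the uniform law, the Cram\'er rate function of $\bar\theta$ is $y^2+o(y^2)$ near $0$. Hence the invariant law concentrates away from $\bar\theta=0$, and $\liminf_N\beta_N>0$.
\end{remark}

\begin{remark}
The model of \cite{Z} is posed on $\R^n$, with $\theta(x)=x$ and time-dependent coefficients. Our theorems do not cover that setting. Compactness of the state space is used in Lemma \ref{L3}, in the boundedness of $\theta$, and in the bounded cost of a restart. The restriction to finitely many moments is also used in Lemma \ref{L3}.
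\end{remark}

\end{document}
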